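# POLYNOMIAL ESTIMATORS IN EDGE PROBLEMS

Claude

*Autonomous unpublished manuscript*

An image takes two known values on the two sides of an edge, and is observed in Gaussian white noise of variance $1/n$. The edge is the graph of a periodic function of $q$ variables with Hölder smoothness $\beta$. We study estimators that are polynomials of fixed degree $D$ in the observations. For $\beta\le2$ we find the order of their minimax integrated squared error for every $D$ and $q$. For plane images with $\beta=2$ it is $n^{-(2/3)(1-2^{-D})}$, which runs from the linear rate to the unrestricted minimax rate. For every $\beta$, the risk is determined up to logarithmic factors by the largest point mass that can be approximated by $D$ atoms of a Poisson process. It follows that, up to logarithmic factors, estimators of degree $D$ cannot profit from more than $D$ derivatives of the edge. For plane images with $\beta\ge D$, the risk lies between constant multiples of $n^{-1+1/(D+1)}$ and $n^{-1+70/D}$.

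## 1. Introduction

An image $\theta$ on a domain $\Omega$ is observed in white noise, $dX=\theta\,d\omega+n^{-1/2}dW$, where $n$ plays the part of the number of pixels. A *polynomial estimator* of degree $D$, or Volterra filter, has the form

$$\hat\theta(\omega)=\sum_{j=0}^D\int A_j(\omega;\omega_1,\dots,\omega_j)\,dX(\omega_1)\cdots dX(\omega_j),\tag{1}$$

with square integrable kernels and multiple Wiener–Itô integrals. Every polynomial of degree at most $D$ in finitely many pixel averages is of this form. See August (2002) for the use of such filters on images of curves. See Schramm and Wein (2022) and Sohn and Wein (2025) for the degree as a measure of the difficulty of estimating planted matrices and graphs.

Linear estimators, $D=1$, handle discontinuities badly. Hartigan (1994) showed that a single jump in a sequence of length $n$ costs them a sum of squared errors of order $\sqrt n$, where least squares has bounded risk for a jump away from the ends. For plane images with a twice differentiable edge, the minimax integrated squared error has order $n^{-2/3}$, and linear estimators attain only $n^{-1/3}$ [Korostelev and Tsybakov (1993)]. Being nonlinear is not enough to close this gap. The median filter also gives $n^{-1/3}$ [Arias-Castro and Donoho (2009)], and wavelet thresholding and nonlocal means give about $n^{-1/2}$ [Maleki, Narayan and Baraniuk (2012)]. Wedgelets, which search over the direction of the edge, are nearly minimax [Donoho (1999)]. These results concern particular procedures. We ask how much can be achieved by all procedures with a given degree of nonlinearity. We know of no earlier minimax rates for edges when $D\ge2$.

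Let $q\ge1$, let $\mathbb T^q=\mathbb R^q/\mathbb Z^q$, and let $\Omega=\mathbb T^q\times[0,1]$. Plane images have $q=1$. The image with edge $g$ is
$$\theta_g(x,y)=1\{y\le g(x)\}.$$
For $\beta>0$ put $r=\lceil\beta\rceil-1$. Let $\|f\|_\beta$ be the largest supremum norm of the partial derivatives of $f$ of orders $0,\dots,r$, plus the largest Hölder constant, with exponent $\beta-r$, of those of order $r$. Fix $L>0$, and let $S_\beta$ consist of the functions $g:\mathbb T^q\to[0,1]$ with $\|g-\frac12\|_\beta\le L$. For $D\ge1$ define
$$M_D(\beta)=\inf_{\hat\theta}\ \sup_{g\in S_\beta}\ \mathbb E_g\|\hat\theta-\theta_g\|^2,$$
where the infimum is over estimators (1) and the norm is that of $L^2(\Omega)$. The classical rate for unrestricted estimators is $n^{-\beta/(\beta+q)}$.

We treat three cases. First, for $\beta\le2$, the risk $M_D(\beta)$ has the order of the classical rate raised to the power $1-\rho^D$, for an explicit $\rho\le\frac12$. For $q=1$ and $\beta=2$ the successive rates are
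$$n^{-1/3},\quad n^{-1/2},\quad n^{-7/12},\quad n^{-5/8},\ \dots.$$
Thus a quadratic filter matches wavelet thresholding, and a cubic filter improves on it by a power of $n$. For $\beta\le2$, the degree needed to come within a factor $\log n$ of the classical rate is asymptotic to $\log\log n/\log(1/\rho)$.

Second, for arbitrary $\beta$ and fixed $D$, we reduce the statistical problem to one about numerical integration. Point masses $\xi\delta_x$ are scattered by a Poisson process. We ask for the largest $K$ such that, with probability at least one half, some $D$ or fewer of them add up to nearly $K\delta_0$, as judged by functions of smoothness $\beta$. The risk is $1/K$ up to logarithmic factors.

Third, for $\beta\ge D$, this reduction shows that $M_D(\beta)$ and $M_D(D)$ agree up to logarithmic factors. The familiar fact that linear estimators gain nothing from smoothness beyond a Lipschitz condition is therefore the first case of a general law. For each fixed $\beta$, the classical exponent is still approached geometrically fast as $D$ grows. For $q=1$ and $\beta\ge D$, the exponent falls short of 1 by an amount of order $1/D$.

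The rates here should not be compared with Theorem 4 of Hartigan (1994), which asserts a sum of squared errors of order $n^{3/4}$ for $n$ pixels divided into four blocks. A factor is lost in that calculation: for a fixed jump, the Bayes risk displayed in its proof has order $n^{1/2}\log n$.

Several ingredients come from earlier work. Like Hartigan, we use Fourier analysis to turn a shift into a phase. Products of observations chosen to cancel terms of a phase appear in Boashash and O'Shea (1994). Our condition on random quadrature formulas is a form of the spread condition of Talagrand (2010). The exchange of Gaussian for Poisson noise is related to the universality of low degree methods studied, for testing, by Kunisky (2024).

## 2. Estimators from quadrature formulas

Positive constants $c,C$ depend only on $q,\beta,L$, except in Sections 4 and 5, where they may also depend on $D$.

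A *statistic of degree $D$* is a sum $\hat f$ as in (1), without the argument $\omega$ and with complex kernels allowed. Its mean $f(\theta)$ is a polynomial in $\theta$. Define symmetric kernels $\nabla^jf(\theta)\in L^2(\Omega^j)$ by
$$f(\theta+u)=\sum_j\frac1{j!}\int\nabla^jf(\theta)\,u^{\otimes j}.$$
Substituting $dX=\theta\,d\omega+n^{-1/2}dW$ and using the orthogonality of multiple integrals [Janson (1997), Chapter 7] gives

$$\mathbb E_\theta|\hat f|^2=\sum_{j=0}^D\frac{\|\nabla^jf(\theta)\|^2}{j!\,n^j}.\tag{2}$$

The terms with $j\ge1$ make up the variance.

An *atom* is a pair $z=(\xi,x)\in\mathbb R\times\mathbb T^q$, with weight $\xi$ and position $x$. We identify it with the measure $\xi\delta_x$. Put
$$\lambda(dz)=\frac{d\xi\,dx}{2\pi\xi^2},\qquad Uu(z)=i\xi\int_0^1e^{i\xi y}u(x,y)\,dy,\qquad \phi_g(z)=e^{i\xi g(x)}.$$
By Plancherel's theorem, $U$ is an isometry of $L^2(\Omega)$ into $L^2(\lambda)$. Also $\phi_g=1+U\theta_g$. An estimator $\hat\theta$ gives the estimator $\hat\phi=1+U\hat\theta$ of $\phi_g$, with the same loss in $L^2(\lambda)$. Conversely, $\hat\phi$ gives $\hat\theta=\operatorname{Re}U^*(\hat\phi-1)$, with no greater loss. Neither operation increases the degree.

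The function $\phi_g$ has modulus one, and the product of its values at several atoms depends only on their sum. This suggests approximating an atom by a sum of others. For a signed measure $\mu$, let
$$\|\mu\|^*_\beta=\sup\Big\{\int f\,d\mu:\ \|f\|_\beta\le1\Big\}.$$
A *formula* for $z$ is a random list $z_1,\dots,z_N$ of atoms, with $0\le N\le D$. It has *error* $\delta$ if $\|z-\sum z_i\|_\beta^*\le\delta$ almost surely. Let $\nu_j(B)$ be the expected number of ordered $j$-tuples from the list, with distinct indices, that lie in $B$. The formula has *intensity* $t$ if $\nu_j\le t^j\lambda^j$ for all $j\ge1$.

Suppose the atoms are drawn in turn, each with conditional density at most $t$ with respect to $\lambda$, given the earlier ones. Integrating in reverse order shows that any $j$ specified members of the list have joint density at most $t^j$. Such a formula therefore has intensity $Dt$.

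**LEMMA 1.** *If $z$ has a formula with error $\delta$ and intensity $t$, then some statistic $\hat f$ of degree $D$ satisfies*
$$\mathbb E_g|\hat f-\phi_g(z)|^2\le(L+1)^2\delta^2+4Dt/n\qquad\text{for all }g\in S_\beta.$$

PROOF. If $Dt>n$, take $\hat f=1$. Otherwise define
$$f(\theta)=\mathbb E\prod_{i=1}^N\{1+U\theta(z_i)\}=1+\sum_{j=1}^D\frac1{j!}\int(U\theta)^{\otimes j}\,d\nu_j.$$
The density $h_j=d\nu_j/d\lambda^j$ is at most $t^j$, and its integral is at most $j!\binom Dj$. Hence $\|h_j\|^2\le t^jj!\binom Dj$. So $f$ has square integrable kernels, and is the mean of a statistic $\hat f$ of degree $D$.

We have $f(\theta_g)=\mathbb E\exp\{i\sum_k\xi_kg(x_k)\}$, so the bias is at most $\delta\|g\|_\beta\le(L+1)\delta$.

Now expand $f(\theta_g+u)=\mathbb E\prod_i\{\phi_g(z_i)+Uu(z_i)\}$. Since $|\phi_g|=1$, the term of degree $j$ is $\frac1{j!}\int(Uu)^{\otimes j}h_j^g\,d\lambda^j$ with $|h_j^g|\le h_j$. Thus $\|\nabla^jf(\theta_g)\|\le\|h_j\|$. By (2) the variance is at most $(1+t/n)^D-1\le2Dt/n$. □

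It suffices to construct formulas for atoms $K\delta_0$ with $K>0$. Translating the positions by $x$ and multiplying the weights by $\xi/K$ gives a formula for $\xi\delta_x$. This *rescaling* multiplies both the error and the intensity by $|\xi|/K$.

**LEMMA 2.** *Let $0<\kappa<1$ and $\Delta\ge D$. Suppose that, for every $t\ge1$, the atom $t^\kappa\delta_0$ has a formula with error $\Delta$ and intensity $\Delta t$. Then, for $n\ge1$,*
$$M_D(\beta)\le C\Delta^2n^{-\kappa}/(1-\kappa).$$

PROOF. For $1/n\le|\xi|\le n^\kappa$, take $t\ge1$ to be a power of 2 within a factor 2 of $(|\xi|n)^{1/(1+\kappa)}$. Rescaling and Lemma 1 give a statistic $\hat\phi(\xi,x)$ with mean squared error at most
$$C\Delta^2\{\xi^2t^{-2\kappa}+|\xi|t^{1-\kappa}/n\}\le C\Delta^2(|\xi|/n^\kappa)^{2/(1+\kappa)}.$$
The integral of this bound against $\lambda$, over that range, is at most $C\Delta^2n^{-\kappa}/(1-\kappa)$.

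For the other values of $\xi$, take $\hat\phi=1$. Its squared error is at most $\min(\xi^2,4)$, and these values contribute at most $Cn^{-\kappa}$. The kernels of $\hat\phi(z)-1$ are measurable in $z$. They are jointly square integrable by (2), because the integrated risk is finite. □

## 3. Edges with at most two derivatives

Define
$$\gamma=1+\frac q\beta,\qquad a=1+q\Big(1-\frac1\beta\Big)_+,\qquad\rho=\frac a{a+\gamma},\qquad\kappa_k=\frac{1-\rho^k}{\gamma}.$$
The classical rate is $n^{-1/\gamma}$. When $\beta=2$, we have $\rho=\frac12$ in every dimension. The exponents satisfy $\kappa_0=0$ and

$$a(\kappa_k-\kappa_{k-1})=1-\gamma\kappa_k=\rho^k.\tag{3}$$

**THEOREM 1.** *If $0<\beta\le2$, then $M_D(\beta)\le CD^2n^{-\kappa_D}$ for all $D\ge1$ and $n\ge1$.*

PROOF. Fix $t\ge1$ and put $K_k=t^{\kappa_k}$. We construct a formula for $K_D\delta_0$. All the uniform variables below are independent.

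Let $u_D=K_D$. For $0\le k<D$, let $(-1)^{D-k}u_k$ be uniform on $[K_k,2K_k]$. The weights are $\xi_k=u_k-u_{k-1}$, for $1\le k\le D$. Because the signs alternate, $K_k\le|\xi_k|\le4K_k$.

If $\beta\le1$, let $x_k$ be uniform on the cube $|x|_\infty\le K_k^{-1/\beta}/4$. If $\beta>1$, let $v_D=0$, let $v_k$ be uniform on $|v|_\infty\le K_k^{1-1/\beta}/8$ for $0\le k<D$, and put
$$x_k=(v_k-v_{k-1})/\xi_k.$$
In both cases $|x_k|_\infty\le K_k^{-1/\beta}/4$, so $|\xi_k||x_k|^\beta\le C$.

The sums telescope: $\sum\xi_k=K_D-u_0$, and $\sum\xi_kx_k=-v_0$ when $\beta>1$. For $\|f\|_\beta\le1$, Taylor's theorem gives
$$\Big|K_Df(0)-\sum_k\xi_kf(x_k)\Big|\le|u_0|+C|v_0|+C\sum_k|\xi_k||x_k|^\beta\le CD,$$
where the term in $v_0$ is absent if $\beta\le1$. So the formula has error $CD$.

Draw the atoms in the order $k=D,\dots,1$. Those before $z_k$ determine $(u_k,v_k)$, and are independent of $(u_{k-1},v_{k-1})$. The conditional Lebesgue density of $z_k$ is therefore at most
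$$\frac{CK_k^{q/\beta}}{K_{k-1}}\quad\text{if }\beta\le1,\qquad\frac C{K_{k-1}}\bigg(\frac{K_k}{K_{k-1}^{1-1/\beta}}\bigg)^q\quad\text{if }\beta>1.$$
Multiply by $2\pi\xi_k^2$. In both cases the density with respect to $\lambda$ is at most $CK_k^{a+\gamma}/K_{k-1}^a$, which equals $Ct$ by (3). The formula has intensity $CDt$. Apply Lemma 2 with $\Delta=CD$, noting that $\kappa_D<1/\gamma<1$. □

For $\beta>1$, the quadratic estimator multiplies a high frequency observation near the point of interest by a lower frequency observation farther away. The two are placed so that the unknown slope nearly cancels from the product. Each further factor allows the earlier ones to be averaged over a larger set. The direction of the edge is never estimated.

The next theorem shows that no other polynomial has a better rate.

**THEOREM 2.** *For every $\beta>0$ and $D\ge1$, if $n^{\rho^D}\ge8^{a\beta}$, then*
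$$M_D(\beta)\ge(c/D)^D\,n^{-\kappa_D}.$$
*In particular, $M_D(\beta)$ has exact order $n^{-\kappa_D}$ for fixed $D$ and $\beta\le2$.*

PROOF. We bound the Bayes risk for a prior with $D+1$ scales.

*The prior.* For $0\le k\le D$, put $K_k=n^{\kappa_k}$. Let $w_k$ be the power of $\frac12$ with $K_k^{-1/\beta}\le w_k<2K_k^{-1/\beta}$. By (3) and the hypothesis, $w_k\le w_{k-1}/4$.

At level $k$, divide the torus into dyadic cubes of side $w_k$. Fix a smooth $\chi$, supported in $(-\frac12,\frac12)^q$ and equal to 1 on $[-\frac14,\frac14]^q$. To the cube with centre $x'$ attach the function
$$\frac{c_0}{DK_k}\,\chi(u)(\zeta+\zeta'\cdot u),\qquad u=\frac{x-x'}{w_k}.$$
All coefficients are independent and uniform on $[-1,1]$, except that $\zeta'=0$ if $\beta\le1$. Let $g$ be $\frac12$ plus the sum of these functions over all cubes and levels. Each level has Hölder norm at most $Cc_0/D$, so $g\in S_\beta$ for small $c_0$.

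A *window* is the central half, of side $w_D/2$, of a cube of level $D$, provided that it lies in the central half of a cube at every level. The windows have total volume $2^{-q(D+1)}$. Fix a window $Q$ with centre $x_0$. On $Q$ the edge has the form $h+s\cdot(x-x_0)$. Write $J(g)=(h,s)$. If $\beta\le1$, the coordinate $s$ is omitted throughout.

Let $K\ge K_D$, to be chosen later. Let $|v|_B^2$ be the Lebesgue average of $|v|^2$ over $B=[K,2K]\times Q$. Given an estimator of degree $D$, put
$$\varepsilon^2=\mathbb E|\hat\phi-\phi_g|_B^2,$$
averaging over the prior and the noise. The set $B$ contributes at least $\varepsilon^2|Q|/(8\pi K)$ to the Bayes risk. It is therefore enough to show that $\varepsilon\ge c$ when $K=(CD)^DK_D$. We may assume $\varepsilon\le1$.

*Statistics that locate the edge.* For $J=(h,s)$, let $Pv(J)$ be the average over $B$ of
$$v(\xi,x)\exp\{-i\xi(h+s\cdot(x-x_0))\}.$$
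Then

$$\int|Pv(J)|^2\,dJ\le Cp\,|v|_B^2,\qquad p=\begin{cases}K^{-1},&\beta\le1,\\K^{-q-1}|Q|^{-1},&\beta>1.\end{cases}\tag{4}$$

For $\beta\le1$, this is Plancherel's theorem in $\xi$ followed by Jensen's inequality in $x$. For $\beta>1$, it is Plancherel's theorem in the variables $(\xi,\xi(x-x_0))$, whose Jacobian is $\xi^q\ge K^q$.

Each $\hat f_J=P\hat\phi(J)$ is a statistic of degree $D$. Let $f_J$ be its mean. Now choose $J$ at random, by adding to $J(g)$ an independent vector uniform on
$$|h|\le1/(4K),\qquad|s|_\infty\le1/(qKw_D).$$
The phases averaged in $P\phi_g(J)$ lie in $[-1,1]$, so $|P\phi_g(J)|\ge\frac12$. Given $g$, the density of $J$ is at most $C/p$. By (4) and Jensen's inequality,

$$\big(\mathbb E|f_J(\theta_g)|^2\big)^{1/2}\ge\tfrac12-C\varepsilon.\tag{5}$$

*Redrawing one scale.* Obtain $g^k$ from $g$ by independently redrawing the coefficients of the cube of level $k$ that contains $Q$. Then $g^k$ has the prior distribution. For small $c_0$,

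$$n\|\theta_{g^k}-\theta_g\|^2=n\int|g^k-g|\le nK_k^{-\gamma}=n^{\rho^k}.\tag{6}$$

The discarded coefficients are independent of $g^k$, and $J$ depends on them affinely. The Jacobian is $c_0/(DK_k)$ if $\beta\le1$, and $\{c_0/(DK_k)\}^{q+1}w_k^{-q}$ if $\beta>1$. So, given $g^k$, the density of $J$ is at most $(CD)^{q+1}K_k^a$.

Write $b_j(g')=n^{-j/2}\|\nabla^jf_J(\theta_{g'})\|$. Apply (2) at $g^k$, then this density bound, then (4). Since $\mathbb E|\hat\phi|_B^2\le4$, we obtain, for $0\le j,k\le D$,

$$\mathbb E\,b_j(g^k)^2\le H^2K_k^a,\qquad H^2=D!\,(CD)^{q+1}p.\tag{7}$$

*Descent through the derivatives.* Expand $\nabla^jf_J(\theta_{g^k})$ about $\theta_g$. The Taylor series terminates, and (6) gives
$$b_j(g)\le b_j(g^k)+\sum_{i=1}^{D-j}n^{i\rho^k/2}\,b_{j+i}(g).$$
Use this with $j=D-k$. Thus each derivative is controlled at a different point, as in Abel–Goncharov interpolation. By (3), for $1\le i\le k$,
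$$(K_k/K_{k-i})^a=n^{\rho^k+\dots+\rho^{k-i+1}}\ge n^{i\rho^k}.$$
Put $y_k=\{\mathbb E\,b_{D-k}(g)^2\}^{1/2}/(HK_k^{a/2})$. Minkowski's inequality and (7) give $y_k\le1+y_0+\dots+y_{k-1}$, and hence $y_k\le2^k$. Since $pK_D^a\le CK_D/K$,
$$\mathbb E|f_J(\theta_g)|^2\le4^DH^2K_D^a\le(CD)^DK_D/K.$$
Take $K=16(CD)^DK_D$, with this value of $C\ge1$. Then (5) forces $\varepsilon\ge c$. Summing over the windows completes the proof. □

For $\beta\le2$, let $D_n$ be the least degree with $M_D(\beta)\le n^{-1/\gamma}\log n$. Then
$$D_n\sim\frac{\log\log n}{\log(1/\rho)}.$$
Indeed, if $D$ is the right side rounded up, then $n^{\rho^D}\le e$, and Theorem 1 gives risk at most $C(\log\log n)^2n^{-1/\gamma}$. If $D$ is $1-\eta$ times the right side, rounded down, then $n^{\rho^D}\ge\exp\{(\log n)^\eta\}$. Any fixed positive power of this outweighs $(D/c)^D\log n$, so Theorem 2 excludes this degree and all smaller ones.

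## 4. Reduction to a Poisson process

The estimators of Section 2 have a very special form. We now show that, up to logarithmic factors, they are optimal for every $\beta$.

Let $\Pi_t$ be a Poisson process of atoms with mean measure $t\lambda$. For $q=1$, these are the sizes and times of the jumps of a Cauchy process. Say that $\Pi_t$ *matches $z$ within $\delta$* if it contains distinct atoms $z_1,\dots,z_N$, with $0\le N\le D$, such that $\|z-\sum z_i\|_\beta^*\le\delta$. Define
$$K^*=K^*_{D,\beta}(n)=\sup\big\{K:\ \mathbb P(\Pi_n\text{ matches }K\delta_0\text{ within }1)\ge\tfrac12\big\}.$$

**THEOREM 3.** *For every $\beta>0$, every fixed $D\ge1$ and all large $n$,*
$$\frac c{K^*(\log n)^3}\le M_D(\beta)\le\frac{C\log n}{K^*}.$$

PROOF. The empty list shows that $K^*\ge1$. Testing with $f=1$ shows that a match for $K>1$ requires an atom with $|\xi|\ge(K-1)/D$. This has probability at most $nD/\{\pi(K-1)\}$. Thus $K^*\le1+Dn$.

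*The upper bound.* Choose $K\ge\max(1,K^*/2)$ for which a match has probability at least $\frac12$. Condition on a match, and select one measurably, for example by ordering the atoms by decreasing $|\xi|$ and enumerating the finite sets of indices. The factorial moment measures of $\Pi_n$ are $n^j\lambda^j$. So the selected list is a formula with error 1 and intensity $2n$.

Rescaling and Lemma 1 give mean squared error at most $C|\xi|/K$ for $1/K\le|\xi|\le K$. Take $\hat\phi=1$ elsewhere, as in Lemma 2. The integrated risk is at most $C(1+\log K)/K$.

*A prior for the lower bound.* We use sufficiently regular periodized compactly supported wavelets $\psi_{jk}$, $j\ge0$, with the constant function included at level 0 [Meyer (1992)]. Normalized so that $|\psi_{jk}|\le C2^{-j\beta}$, they have these standard properties:

- At each level, at most $C$ of them are nonzero at any point.
- For each $j$, $\|\sum_kc_k\psi_{jk}\|_\beta\le C\max_k|c_k|$.
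- Every $f$ with $\|f\|_\beta\le1$ is a uniformly convergent sum $\sum c_{jk}\psi_{jk}$ with $|c_{jk}|\le C$.

Choose $m$ of order $\log n$ with $2^{-m\beta}\le n^{-3}$ and $3^{-m}\le n^{-D}$. Let
$$g=\frac12+\frac{c_0}m\sum_{j<m}\sum_k\zeta_{jk}\psi_{jk},$$
where the $\zeta_{jk}$ are independent, and each is the mean of $m$ independent uniform variables on $[-1,1]$. Then $g\in S_\beta$ for small $c_0$, and $|\mathbb Ee^{is\zeta_{jk}}|\le(m/|s|)^m$.

Suppose $\mu$ is supported on at most $D+1$ points and has total variation at most $n^3$. The wavelet properties give
$$\|\mu\|_\beta^*\le C+Cm\max_{j<m,\,k}\Big|\int\psi_{jk}\,d\mu\Big|.$$
Put $\delta=C_1m^3\ge2$, with $C_1$ large. If $\|\mu\|_\beta^*>\delta$, then some $\zeta_{jk}$ has a coefficient of modulus at least $3m$ in $\int g\,d\mu$. For such $\mu$,

$$\Big|\mathbb E\exp\Big(i\int g\,d\mu\Big)\Big|\le n^{-D}.\tag{8}$$

Fix $z=(\xi,x)$ with $\delta K^*<\xi\le2\delta K^*$. Let $\hat f$ be any statistic of degree $D$, with Bayes risk $\varepsilon^2=\mathbb E|\hat f-\phi_g(z)|^2$. We show that $\varepsilon\ge\frac14$ for large $n$, uniformly in $z$ and $\hat f$. These atoms $z$ have $\lambda$-measure $1/(4\pi\delta K^*)$, so the lower bound follows on taking $\hat f=\hat\phi(z)$ and integrating. We may assume $\varepsilon\le1$.

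*Replacing the noise.* Let $\lambda_1$ be the restriction of $\lambda$ to $|\xi|\ge1$. Its mass is $1/\pi$. By the Cauchy–Schwarz inequality in $y$, the region $|\xi|<1$ contributes at most $\|u\|^2/\pi$ to $\|Uu\|^2$. Hence $U$, regarded as a map into $L^2(\lambda_1)$, has a complex linear left inverse $V$ with $\|V\|^2\le2$.

Extend the mean $f$ to complex arguments by its kernels, and define on $L^2(\lambda_1)$
$$F(v)=f(V(v-1))=\sum_{j=0}^D\int G_j\,v^{\otimes j}\,d\lambda_1^j,$$
where the kernels $G_j$ are symmetric. Then

$$F(\phi_g)=f(\theta_g),\qquad\|\nabla^jF(\phi_g)\|^2\le2^j\|\nabla^jf(\theta_g)\|^2.\tag{9}$$

Since $\varepsilon\le1$, some $g$ has $\mathbb E_g|\hat f|^2\le4$. Use (2) and (9) at this $g$, and re-expand $F$ about 0, noting that $\|\phi_g\|_{L^2(\lambda_1)}\le1$. This gives

$$\sum_j\int|G_j|\,d\lambda_1^j\le\sum_j\|G_j\|\le Cn^{D/2}.\tag{10}$$

Put $t=2n$. Let $\Pi$ consist of the atoms of $\Pi_t$ with $|\xi|\ge1$, taken independent of $g$. Define
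$$T(g)=\sum_{j=0}^Dt^{-j}\sum_{z_1,\dots,z_j}G_j(z_1,\dots,z_j)\,\phi_g(z_1)\cdots\phi_g(z_j),$$
where the inner sum is over ordered tuples of distinct atoms of $\Pi$.

Write $I_j$ for the multiple integral with respect to $\Pi-t\lambda_1$. Integrals of different orders are orthogonal, and $\mathbb E|I_j(h)|^2=j!\,t^j\|h\|^2$ for symmetric $h\in L^2(\lambda_1^j)$ [Last and Penrose (2017), Chapter 12]. Substituting $\Pi=t\lambda_1+(\Pi-t\lambda_1)$ gives
$$T(g)=F(\phi_g)+\sum_{j=1}^D\frac1{j!\,t^j}\,I_j\big(\phi_g^{\otimes j}\,\nabla^jF(\phi_g)\big),$$
where the product of kernels is pointwise. Because $|\phi_g|=1$, the variance of $T(g)$ for fixed $g$ is
$$\sum_{j=1}^D\frac{\|\nabla^jF(\phi_g)\|^2}{j!\,t^j}.$$
By (2) and (9), $T(g)$ has the same mean as $\hat f$, and no greater variance. Therefore

$$\mathbb E|T(g)-\phi_g(z)|^2\le\varepsilon^2.\tag{11}$$

*Failure to match.* Let $E$ be the event that $\Pi$ does not match $z$ within $\delta$, and has no atom of absolute weight greater than $n^2$. Dividing the weights by $\delta$ turns $\Pi_{2n}$ into $\Pi_{2n/\delta}$, which is distributed as a thinning of $\Pi_n$. Since $\xi/\delta>K^*$, translation invariance shows that a match has probability less than $\frac12$. Thus $\mathbb P(E)\ge\frac12-2/(\pi n)$.

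Given $\Pi$, the product $T(g)\overline{\phi_g(z)}$ is a linear combination of the functions $\exp(-i\int g\,d\mu)$, where $\mu=z-z_1-\dots-z_j$. Its coefficients do not depend on $g$, and (10) bounds the expected sum of their moduli. On $E$, for large $n$, every one of these measures satisfies (8). Averaging over $g$ first, and using (11),
$$\mathbb P(E)\le\big|\mathbb E\,1_E\,T(g)\overline{\phi_g(z)}\big|+\varepsilon\le Cn^{-D/2}+\varepsilon.$$
Hence $\varepsilon\ge\frac14$ for large $n$. □

The proof shows that, for a polynomial, observing every phase $e^{i\xi g(x)}$ with noise is like observing a random selection of the phases exactly. A polynomial of degree $D$ can multiply at most $D$ of them together. It can therefore recover a phase only when some such product is close to it.

## 5. Smoother edges

The measures that occur in the definition of $K^*$ have at most $D+1$ points of support. This limits the smoothness that they can distinguish.

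**THEOREM 4.** *Fix $D\ge1$ and $\beta\ge D$. For all large $n$,*
$$c(\log n)^{-4}\le\frac{M_D(\beta)}{M_D(D)}\le C(\log n)^4,\qquad\text{and}\qquad M_D(\beta)\ge c\,n^{-D/(D+q)}.$$

PROOF. We first show that, if $\mu$ is supported on at most $D+1$ points, then

$$c\|\mu\|_\beta^*\le\|\mu\|_D^*\le C\|\mu\|_\beta^*.\tag{12}$$

The first inequality follows from $\|f\|_D\le C\|f\|_\beta$. For the second, take $\|f\|_D\le1$. By mollification we may suppose that $f$ is smooth, with derivatives up to order $D$ bounded by 1.

We use the interpolation formula of Kergin (1980), in the form given by Micchelli (1980). For points $x_0,\dots,x_m\in\mathbb R^q$, the polynomial
$$\sum_{j=0}^m\int_{\Sigma_j}f^{(j)}(s_0x_0+\dots+s_jx_j)[x-x_0,\dots,x-x_{j-1}]\,ds$$
agrees with $f$ at $x_0,\dots,x_m$. Here $f^{(j)}$ is the $j$th differential, and $\Sigma_j$ is the simplex of weights, with volume $1/j!$. If $m\le D$ and the points lie in a fixed bounded set, the coefficients of this polynomial are bounded by $C$, however close together the points may be.

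Take a fixed finite smooth partition of unity $\chi_k$ on the torus, with each support inside a coordinate cube. Let $P_k$ be the polynomial above for the points of $\mu$ in the support of $\chi_k$, or zero if there are none. Then $\tilde f=\sum\chi_kP_k$ agrees with $f$ on the support of $\mu$, and $\|\tilde f\|_\beta\le C$. This proves (12).

By (12), a match within 1 in either norm is a match within $C$ in the other, for some $C\ge1$. Divide the weights by $C$, and recall that $\Pi_{n/C}$ is a thinning of $\Pi_n$. It follows that $K^*_{D,\beta}(n)$ and $K^*_{D,D}(n)$ are within a constant factor of each other. Theorem 3 now gives the first assertion. The second follows from Theorem 2 at smoothness $D$, where $\kappa_D<D/(D+q)$; the strict inequality absorbs the logarithms. □

Together with Section 3, this determines the exponent of quadratic estimators for every $\beta$. It equals $3/(2q+4)$ for all $\beta\ge2$. In the plane, no quadratic estimator improves on $n^{-1/2}$ by more than logarithmic factors, however large $\beta$ may be.

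It remains to show that higher degrees do make use of higher derivatives.

**THEOREM 5.** *Fix $D\ge1$.*

(a) *For any $\beta>0$ and $q\ge1$, put $m=\binom{\lceil\beta\rceil-1+q}{q}$ and $\sigma=(q+1)/(q+1+\gamma)$. Then*
$$M_D(\beta)\le C\,n^{-(1-\sigma^{\lfloor D/m\rfloor})/\gamma}.$$

(b) *If $q=1$ and $\beta\ge D$, then $M_D(\beta)\le C\,n^{-1+70/D}$.*

PROOF. Both parts use one construction. Let $t\ge1$. Suppose we have weights $1=K_0\le\dots\le K_R$, widths $1=w_0\ge\dots\ge w_R>0$ and integers $1\le r_k\le\lceil\beta\rceil$ such that, for $1\le k\le R$:

(i) $K_kw_k^\beta\le1$;

(ii) either $r_k=\lceil\beta\rceil$ or $K_kw_k^{r_k}\le K_{k-1}w_{k-1}^{r_k}$;

(iii) $K_k^{q+2}\le t\,K_{k-1}^{q+1}w_k^q$.

Put $m_k=\binom{r_k-1+q}q$, and suppose $\sum m_k\le D$. We claim that $K_R\delta_0$ has a formula with error $C$ and intensity $Ct$.

Draw atoms in rounds $k=R,\dots,1$, with all positions in $[-\frac14,\frac14]^q$. Let $\mu_k$ be $K_R\delta_0$ minus the atoms drawn before round $k$. We maintain the bounds

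$$\Big|\int x^\alpha\,d\mu_k\Big|\le CK_kw_k^{|\alpha|}\qquad\text{for all multi-indices with }|\alpha|<\beta.\tag{13}$$

They hold for $k=R$. The constant may increase at each of the at most $D$ rounds.

Fix $m_k$ points $y_i\in[-\frac18,\frac18]^q$ at which interpolation by polynomials of degree less than $r_k$ is uniquely solvable. By (13), there are numbers $|c_i|\le CK_k$ such that $\sum c_i\delta_{w_ky_i}$ has the same moments as $\mu_k$ at orders less than $r_k$. Draw $\xi_i$ and $x_i$ independently and uniformly subject to
$$|\xi_i-c_i|\le K_{k-1},\qquad|x_i-w_ky_i|_\infty\le\frac{w_kK_{k-1}}{8K_k}.$$

After these atoms are subtracted, the moments of order $l<r_k$ are at most $CK_{k-1}w_k^l\le CK_{k-1}w_{k-1}^l$. Those of order $r_k\le l<\beta$ are at most $CK_kw_k^l$, which is at most $CK_{k-1}w_{k-1}^l$ by (ii). So (13) holds for $k-1$.

At the end, the moments of $\mu_0$ are bounded. By (i), each atom has $|\xi_i||x_i|^\beta\le C$. Taylor's theorem gives $\|\mu_0\|_\beta^*\le C$. Each atom of round $k$ has conditional density at most $CK_k^{q+2}/(K_{k-1}^{q+1}w_k^q)$ with respect to $\lambda$, and this is at most $Ct$ by (iii). The claim is proved.

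For (a), put $R=\lfloor D/m\rfloor$; the case $R=0$ is trivial. Take
$$r_k=\lceil\beta\rceil,\qquad K_k=t^{(1-\sigma^k)/\gamma},\qquad w_k=K_k^{-1/\beta}.$$
Conditions (i) and (iii) hold with equality, and Lemma 2 applies.

For (b), we may assume $D>70$. Put $\tau=\frac34$. Let $R$ be the largest integer for which $\eta=\tau^R\ge52/D$. Then $R\ge1$ and $\eta<70/D$. Take $K_k=t^{u_k}$ and $w_k=t^{-s_k}$, where
$$u_k=1-\tau^k,\qquad s_k=\tfrac13\eta(1-\tau^{k/2}),\qquad r_k=\lceil7\tau^{k/2}/\eta\rceil.$$
The number of atoms is
$$\sum_{k=1}^Rr_k\le\frac8\eta\sum_{k\ge1}\tau^{k/2}\le\frac{52}\eta\le D.$$
In particular $r_k\le\beta$. Condition (i) holds because $u_k\le6s_k/\eta\le\beta s_k$. Condition (ii) holds because $7(\tau^{-1/2}-1)>1$, so that
$$r_k(s_k-s_{k-1})\ge\tau^k/3=u_k-u_{k-1}.$$
Condition (iii) holds because $1+2u_{k-1}-3u_k=\tau^k/3\ge s_k$. Lemma 2, with $\kappa=1-\eta$, completes the proof. □

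By Theorem 2 and part (a), for each fixed $\beta$ the shortfall from the classical exponent lies between two geometric sequences in $D$. Every degree leaves a positive shortfall, and a large enough fixed degree makes it as small as we please.

In the plane, the limit of $D$ derivatives in Theorem 4 is correct up to a constant factor. If $\beta+1<D/70$, then Theorem 2 and part (b) show that $M_D(\beta)$ exceeds $M_D(D)$ by a power of $n$.

When $D\ge3$ and $\beta>2$, we have not evaluated the exponent explicitly. Theorem 3 reduces that question to the growth of $K^*$. Our estimators also rely on the two grey levels being known and on the edge being a graph.
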